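# Co-Optimizing Storage and Flexible Demand from a Single Sample under Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a prosumer with one battery, flexible demands with concave utilities, and stochastic renewables under a known net energy metering tariff. The distribution of the renewables is unknown and may differ between intervals. Let $k$ be the battery's duration in intervals, and let the battery start half charged. For independent renewables, we construct a causal policy that uses one sample of each interval's generation and earns a fraction $1-O(1/\sqrt k)$ of a clairvoyant's expected gain from the battery. The bound does not depend on the horizon, the number of devices, the tariff, or the efficiencies. For Markov renewables with a known bound $m$ on the separation mixing time, two samples per interval, drawn independently across intervals, give $1-O(\sqrt{m/k})$. Both rates are optimal even among policies that know the distribution. Without information on the distribution, no positive fraction can be guaranteed. For quadratic utilities, the computation is linear in the horizon and in the number of devices, up to logarithmic factors.

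**Index Terms**—Battery storage, data-driven control, flexible demands, net energy metering, prophet inequalities.

## I. Introduction

Scheduling a behind-the-meter (BTM) battery together with flexible demands requires a value for stored energy, and that value depends on renewables not yet produced. Dynamic programming obtains it from a probabilistic model. Model predictive control (MPC) obtains it from a forecast. A household or a small aggregator may have neither, although it usually has some meter history.

Alahmed, Tong and Zhao [1] identified two obstacles to co-optimization under net energy metering (NEM): learning the renewables with a performance guarantee, and keeping the computation scalable. Their myopic co-optimization (MCO) uses no model and has linear complexity. They proved it optimal when the battery is so large that its state-of-charge (SoC) limits cannot be reached within the horizon. For smaller batteries, they measured its gap to a clairvoyant by simulation.

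We ask how much a scalable policy must know to approach the same clairvoyant when the battery fills and empties arbitrarily often. The answer is one sample per interval for independent renewables, and at most two for mixing Markov renewables. Full knowledge of the distribution improves the worst-case relative gap by at most a constant factor.

### A. Related Work

The storage-free prosumer problem is solved in [2]. Stochastic storage with distinct buy and sell prices is #P-hard, and has approximation schemes when the distributions are given [3]. Lyapunov methods need no distribution and give additive bounds on long-run cost under stationarity [4].

Comparisons with a clairvoyant are called prophet inequalities. Those for buying and selling began with [5], and initial inventory was studied in [6]. The closest models are those of [7], [8], which have unit offers, separate buy and sell prices, and a finite capacity. To our knowledge, their guarantees for non-identical distributions in a fixed order use the distributions themselves. Trading with storage under i.i.d. prices is treated in [9], and trading from one sample under random arrival order in [10].

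Single-sample guarantees are well developed for resources that are only consumed. Azar, Kleinberg and Weinberg [11] obtained $1-O(1/\sqrt k)$ for selling $k$ units; see also [12], [13]. Ghuge, Singla and Wang [14] obtained $1-\epsilon$ for general resource allocation with budgets polynomial in $1/\epsilon$ and in the logarithm of the problem size.

Storage differs from these problems in two ways. Its gain is a difference of revenues and costs, so a small relative error in either can erase the gain. Its throughput is also unbounded, so estimation errors can accumulate far beyond its capacity. We know of no earlier horizon-independent, near-optimal guarantee for storage from a bounded number of samples of non-identical distributions.

Several ingredients are borrowed. Taking the current action from an auxiliary offline problem follows [15]. Accepting slightly less than a target follows [16]. Lemma 1 is a line-network form of the ripple property [17]. Forward–backward martingale decompositions originate in [18], and the multiplier description of deterministic storage is standard [19].

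### B. Summary of Results and Contributions

The main contribution is the *spliced co-optimization* (SCO) policy and its guarantee (Theorem 1). For a half-charged battery with $k\ge C^2m$, SCO earns at least $1-C\sqrt{m/k}$ of the clairvoyant gain. Here $C$ is an absolute constant, and $m=1$ for independent renewables. The optimality condition of [1] requires a duration proportional to the horizon, whereas this guarantee holds for every horizon.

For independent renewables and a half-charged start, one sample also gives a universal constant fraction for every battery size. Other initial states cost an additive term independent of the horizon (Corollary 1).

Theorem 2 shows that the rate is optimal and that some information is necessary. Its constructions are of a standard kind. Proposition 1 implements SCO in near-linear time for quadratic utilities.

The proof rests on a property of clairvoyant schedules. As sampled values are replaced one at a time, the accumulated revision of the schedule is a forward martingale plus a backward martingale. Their variances are bounded by the energy traded, however much time has elapsed.

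### C. Mathematical Notations and Paper Organization

Boldface letters denote vectors, and $[x]^\pm=\max\{\pm x,0\}$. We write $h_{<t}$ for $(h_0,\dots,h_{t-1})$. Sec. II gives the model, Sec. III the policy and results, Sec. IV the intuition, and Sec. V the conclusion. Proofs are in Appendix B.

## II. Co-optimization Problem Formulation

### A. BTM DER Models

We use the distributed energy resource (DER) models of [1] over intervals $t=0,\dots,T-1$.

*a) Renewable.* The generation $g_t\ge0$ is observed at the start of interval $t$. Its marginal law $F_t$ is unknown. A Markov process, possibly time-inhomogeneous, has *memory $m$* if
$$
\mathbb P(g_t\in E,\ g_{t+m}\in E')\ge \tfrac12F_t(E)F_{t+m}(E') \tag{1}
$$
for all $t<T-m$ and all Borel sets $E,E'$. Thus $m$ bounds the mixing time in separation distance. An independent sequence satisfies (1) for every $m\ge1$.

A *record* is a vector $\boldsymbol h$ with independent entries $h_t\sim F_t$, independent of $\boldsymbol g$. For independent renewables, one independent past trace with the same law is a record. In general, a record can be assembled by taking each entry from a different independent trace.

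*b) Battery storage.* The SoC is $s_t\in[0,B]$. The charging and discharging limits are $\overline e,\underline e$, with efficiencies $\tau,\rho\in(0,1]$. We use the SoC change $\delta_t=s_{t+1}-s_t$ as the control, so
$$
\delta_t\in\mathcal A:=\big[-\min\{\underline e/\rho,B\},\ \min\{\tau\overline e,B\}\big].
$$
The battery then draws the energy $e(\delta_t)=\max\{\delta_t/\tau,\rho\delta_t\}$. Let $r=\max_{\delta\in\mathcal A}|\delta|>0$. The *duration* is $k=B/r\ge1$. Unless stated otherwise, $s_0=B/2$.

*c) Flexible demand.* The consumption bundle of $K$ devices satisfies $\boldsymbol 0\preceq\boldsymbol d_t\preceq\overline{\boldsymbol d}$. Its utility $U_t$ is known, additive, concave, nondecreasing and continuously differentiable.

### B. NEM X Tariff Model

Net consumption $z$ is billed at $P_t(z)=\pi_t^+[z]^+-\pi_t^-[z]^-$, with known rates $0\le\pi_t^-\le\pi_t^+$. Stored energy has salvage value $\gamma\ge0$ per unit. No relation between $\gamma$ and the rates is needed.

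### C. Consumption and Storage Co-optimization

When the energy $y$ is available to the loads, the best surplus is
$$
H_t(y)=\max_{\boldsymbol 0\preceq\boldsymbol d\preceq\overline{\boldsymbol d}}\ U_t(\boldsymbol d)-P_t(\boldsymbol 1^\top\boldsymbol d-y).
$$
The maximizer is the two-threshold rule of [2]. The objective of [1] equals the battery-free surplus $\sum_tH_t(g_t)$ plus $\sum_tR_t(\delta_t,g_t)$, where
$$
R_t(\delta,g)=H_t(g-e(\delta))-H_t(g)+\gamma\delta .
$$
Since $H_t$ is concave and nondecreasing and $e$ is convex, $R_t$ is concave in $\delta$. Moreover $R_t(0,g)=0$, and $R_t$ is Lipschitz in $\delta$ with constant $\Lambda=\max\{\gamma,\max_t\pi_t^+/\tau\}$.

The *gain* of a policy is $G=\mathbb E\sum_tR_t(\delta_t,g_t)$, averaged over the renewables and the records. The *clairvoyant gain* $G^\sharp$ is the expected maximum of the same sum when $\boldsymbol g$ is known in advance. We compare gains, so that the battery-free surplus cannot hide a poor policy.

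For a deterministic path $\boldsymbol y$ of renewables, let $S_0(\boldsymbol y),\dots,S_T(\boldsymbol y)$ be the optimal SoC trajectory. Ties are resolved by taking the pointwise largest one. It exists because $R_t(s'-s,y)$ is supermodular in $(s,s')$, so the compact set of optimal trajectories is a lattice. Write $A_t=S_{t+1}-S_t$.

## III. Sample-Based Co-optimization

### A. Spliced Co-optimization Scheduling

We consider two settings.

- **(I)** The renewables are independent, and one record $\boldsymbol h$ is available. Put $m=1$ and $\boldsymbol h'=\boldsymbol g$.
- **(M)** The renewables are Markov with known memory $m$, and two independent records $\boldsymbol h,\boldsymbol h'$ are available.

Define the spliced paths
$$
\boldsymbol y^t=(h'_0,\dots,h'_{t-1},h_t,\dots,h_{T-1}),\qquad 0\le t\le T.
$$
Let $\boldsymbol y^t[y]$ denote $\boldsymbol y^t$ with entry $t$ replaced by $y$.

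Suppose $k\ge4m$. Let $N\ge0$ be the largest integer for which $\varepsilon:=4^{-N}/2\ge\sqrt{m/k}$. Then $m\le\varepsilon^2k<16m$. Put
$$
\eta_n=4^n\varepsilon,\qquad w_n=2^{-n}\varepsilon B/2,\qquad n=0,\dots,N.
$$
In interval $t$, SCO performs three steps.

1. **Splice.** Compute the target $a_t=A_t(\boldsymbol y^t[g_t])$ and the reference SoC $b_t=S_t(\boldsymbol y^t)$.
2. **Derate.** Let $(\ell,\ell^\circ)=(B-s_t,B-b_t)$ if $a_t\ge0$, and $(\ell,\ell^\circ)=(s_t,b_t)$ otherwise. Find the largest $n\le N$ with
$$
\ell<(1-\eta_n)\ell^\circ+w_n, \tag{2}
$$
and set $\theta_t=1-2\eta_n$. If there is no such $n$, set $\theta_t=1$.
3. **Dispatch.** Apply $\delta_t=\theta_ta_t$, and use the consumption that attains $H_t(g_t-e(\delta_t))$.

The policy is causal in both settings. It respects the SoC limits on every realization.

### B. Performance of the SCO Algorithm

**Theorem 1 (Near-optimality from samples).** *There is an absolute constant $C\ge2$ such that, in setting (I) or (M), with $s_0=B/2$ and $k\ge C^2m$, SCO satisfies*
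$$
G\ge\Big(1-C\sqrt{m/k}\Big)G^\sharp .
$$

*Proof:* See Appendix B.

The constant does not depend on $T$, the devices, the tariff, the efficiencies, or the marginals. In particular, the bound holds when most of the gain comes from events too rare to appear in the records.

**Corollary 1 (Other batteries and initial states).** *In setting (I) or (M):*

*(a) For every $k\ge1$ and $s_0=B/2$, SCO with suitably reduced rate limits earns at least $\min\{\frac12,\frac{k}{8C^2m}\}G^\sharp$.*

*(b) For any $s_0\in[0,B]$, clipping the actions of the half-charged policy gives the guarantees of Theorem 1 and part (a), less $\Lambda B$.*

*Proof:* See Appendix B.

The proof of Theorem 1 uses only that the rewards are bounded, concave in $\delta$, and zero at $\delta=0$. It therefore also covers random bounded prices. For example, take unit offers with the bid at most the ask, and an even integer capacity. Rounding the SoC to $\lfloor s_t+\xi\rfloor$, with a single uniform $\xi\in[0,1)$, preserves the expected profit. This gives a single-sample $1-O(1/\sqrt k)$ inequality for independent offers in the trading model of [7], [8], from half inventory. With purchases excluded, it recovers the rate of [11].

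### C. Optimality of the Rate and Necessity of Samples

**Theorem 2 (Limits of causal scheduling).** *Let $s_0=B/2$.*

*(a) For all integers $k\ge m\ge1$, there is an instance with duration $k$ and memory $m$ on which every causal policy, even one that knows the distribution, has*
$$
G\le\Big(1-\tfrac17\sqrt{m/k}\Big)G^\sharp .
$$
*For $m=1$, its renewables are independent.*

*(b) For every integer $k\ge1$ and every $\zeta>0$, there is a prosumer with duration $k$ and the following property. Every causal policy, possibly randomized, that is given no information on the distribution has $G\le\zeta G^\sharp$ and $G^\sharp>0$ for some deterministic renewable sequence.*

*Proof:* See Appendix B.

Part (b) applies to MCO. For independent renewables, the best worst-case fraction is therefore zero with no sample. It is $1-\Theta(1/\sqrt k)$ both with one sample and with full knowledge.

### D. Implementation Complexity and Decentralization

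SCO need not solve a new offline problem in every interval. Let
$$
v_t(\lambda,y)=\arg\max_{\delta\in\mathcal A}\{R_t(\delta,y)+\lambda\delta\}.
$$
This is the unclipped MCO action for salvage value $\gamma+\lambda$. With $\mathrm{clip}$ denoting projection onto $[0,B]$, define the interval-valued curves
$$
\begin{aligned}
\alpha_{t+1}(\lambda)&=\mathrm{clip}\big(\alpha_t(\lambda)+v_t(\lambda,h'_t)\big),\\
\beta_t(\lambda)&=\mathrm{clip}\big(\beta_{t+1}(\lambda)-v_t(\lambda,h_t)\big),
\end{aligned} \tag{3}
$$
where $\alpha_0=\{B/2\}$ and $\beta_T(\lambda)=\arg\max_{s\in[0,B]}(-\lambda s)$. The first recursion runs MCO on $\boldsymbol h'$ for all salvage values at once. The second runs it backward on $\boldsymbol h$.

**Proposition 1 (Near-linear implementation).** *Suppose each device utility is piecewise quadratic with a bounded number of pieces. Given $y$, choose $\lambda$ with $0\in\alpha_t(\lambda)+v_t(\lambda,y)-\beta_{t+1}(\lambda)$, and call these three intervals $\alpha,v,\beta$. Then*
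$$
\begin{aligned}
S_t(\boldsymbol y^t[y])&=\min\{\max\alpha,\ \max\beta-\min v\},\\
S_{t+1}(\boldsymbol y^t[y])&=\min\{\max\beta,\ \max\alpha+\max v\}.
\end{aligned}
$$
*SCO uses $O(KT\log^2(2KT)+T\log k)$ arithmetic operations in total.*

*Proof:* See Appendix B.

The loads remain decentralized. Each needs only the broadcast number $g_t-e(\delta_t)$ and its precomputed response curve.

## IV. Solution Structure and Insights

### A. Why the Past Is Re-optimized

The target $a_t$ ignores the actual SoC. It comes from a schedule that is free to revise the past. Because $\boldsymbol y^t[g_t]$ has the product law $\prod_iF_i$, the targets earn exactly the clairvoyant's expected gain under that law. No estimation error enters their value. The whole difficulty is that together they need not form a feasible schedule.

Using the record as an MPC forecast does not achieve this. Take a lossless battery with $r=1$, $k$ even and $T>k$. Let $\gamma=0$, $\pi_t^+=1$, $\pi_t^-=\zeta(T-t)$ and $U_t(d)=d$ on $[0,1]$. Independently, let $g_t=0$ with probability $p$ and $g_t=1$ otherwise. Send $\zeta\to0$ and then $p\to0$, so that $G^\sharp\sim pT$.

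With probability tending to one, the record contains no dark interval. MPC then exports while the rate is highest and is empty after $k/2$ intervals. It earns only a fraction $k/(2T)$ in the limit. SCO also exports early, but derating leaves a reserve. A later dark interval produces a discharge target, because the spliced schedule can take back an earlier export.

### B. Why Errors Do Not Accumulate

The tracking error $a_t-(b_{t+1}-b_t)$ has three parts, caused by $g_t$, $h'_t$ and $h_t$. Each has variance at most $r$ times the conditional expected size of the target. Derating by a fraction of order $\eta$ supplies a restoring drift proportional to the same quantity. Errors therefore stay at the scale $mr/\eta$.

Keeping a reserve of order $\varepsilon B$ costs a fraction of order $\varepsilon$ of the gain. Equating $\varepsilon B$ with $mr/\varepsilon$ gives the rate in Theorem 1. The increasing derating levels in (2) avoid a logarithmic loss.

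## V. Conclusion

For one battery with concave utilities, the absence of a renewable model costs only a constant factor in the worst-case relative gap. One sample per interval suffices under independence. Two samples suffice under Markov dependence with memory $m$, when the duration is a large enough multiple of $m$.

Several limitations remain. The constant $C$ from our proof is large, so Theorem 1 identifies the rate but does not certify a numerical gap for a residential battery. We report no simulations. In setting (M), the records must have independent entries, and we do not know whether one Markov trace suffices. We also do not claim that Corollary 1(a) is tight for $k<m$. Multiple batteries and deadline-constrained loads are not covered.

## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $k,\ m$ | Battery duration and renewable memory |
| $\boldsymbol h,\boldsymbol h',\boldsymbol y^t$ | Records and spliced path |
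| $S_t,\ A_t$ | Clairvoyant SoC and its change |
| $a_t,\ b_t,\ \theta_t$ | Target, reference SoC, and accepted fraction |
| $\nu_t$ | Expected size of the target, given the other entries of $\boldsymbol y^t$ |
| $G,\ G^\sharp,\ \Phi$ | Policy gain, clairvoyant gain, and fluid bound |

## Appendix B: Preliminaries and Proofs

Except in the proof of Corollary 1, we choose the energy unit so that $r=1$ and $B=k$. The symbols $c,C_0>0$ denote absolute constants that may change from line to line. Conditioning on $g_T$ means no conditioning.

We use three classical inequalities.

- **Ville.** A nonnegative supermartingale with initial mean $a$ reaches $z$ with probability at most $a/z$.
- **Kolmogorov.** The partial sums of martingale differences with total variance $\sigma^2$ reach $z$ in absolute value with probability at most $\sigma^2/z^2$.
- **Efron–Stein.** For a function $Y$ of independent variables, $\operatorname{Var}Y\le\sum_j\mathbb E\operatorname{Var}_jY$, where $\operatorname{Var}_j$ is taken over variable $j$ alone.

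### A. Preliminary: Sensitivity of Clairvoyant Schedules

**Lemma 1 (Sensitivity).** *For two paths $\boldsymbol y,\tilde{\boldsymbol y}$, let $X_i=S_i(\tilde{\boldsymbol y})-S_i(\boldsymbol y)$ and $\Delta_i=X_{i+1}-X_i$.*

*(a) If the paths differ only in entry $j$, then $\sum_{i\ne j}|\Delta_i|$, $|X_j|$ and $|X_{j+1}|$ are each at most $|\Delta_j|$.*

*(b) If they agree on the entries $u\le i<t$, then $\sum_{i=u}^{t-1}|\Delta_i|\le2k$.*

*Proof.* We have $X_0=0$. Append a reward-free, unconstrained step $T$, with $X_{T+1}=0$. An *excursion* beyond a level $z>0$ is a maximal run of indices with $X_i>z$. It has an entering step and a leaving step.

We claim that the paths differ at one of these two steps. Suppose not. On the run, raise $S(\boldsymbol y)$ and lower $S(\tilde{\boldsymbol y})$ by the same small amount. Every SoC and every increment stays between its two original values, so both schedules remain feasible.

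Only the entering and leaving increments change. At each, the two increments move toward each other under the same concave reward. The sum of the two objectives therefore does not decrease, and both new schedules are optimal. This contradicts the maximality of $S(\boldsymbol y)$. The same claim holds for excursions below negative levels, with the paths interchanged.

In case (a), each nonzero level is thus crossed either by no step, or by step $j$ and exactly one other step. Integrating over levels gives $\sum_{i\le T,\,i\ne j}|\Delta_i|=|\Delta_j|$. Since $X_j=\sum_{i<j}\Delta_i$ and $X_{j+1}=-\sum_{j<i\le T}\Delta_i$, all three bounds follow.

In case (b), an excursion that enters or leaves within $[u,t)$ does so there only once, and it contains index $u$ or index $t$. Integrating gives the bound $|X_u|+|X_t|\le2k$. ∎

Define
$$
f_i(y)=A_i(\boldsymbol y^i[y]),\qquad p_i(y)=S_i(\boldsymbol y^i[y]),\qquad q_i(y)=S_{i+1}(\boldsymbol y^i[y]).
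$$
These functions depend on the records only through $(h'_{<i},h_{>i})$. An overbar denotes the integral over $y\sim F_i$. Put $\nu_i=\overline{|f_i|}\le1$. Then
$$
a_i=f_i(g_i),\qquad b_{i+1}-b_i=q_i(h'_i)-p_i(h_i),\qquad \bar q_i-\bar p_i=\bar f_i, \tag{4}
$$
where $b_T=S_T(\boldsymbol y^T)$.

Call a function $\varphi_i$, determined by $(h'_{<i},h_{>i})$, *dominated* if
$$
|\varphi_i(y)-\varphi_i(\tilde y)|\le|f_i(y)-f_i(\tilde y)|\quad\text{for all }y,\tilde y.
$$
By Lemma 1(a), $p_i$ and $q_i$ are dominated. Comparing two independent draws from $F_i$ shows that a dominated function satisfies
$$
|\varphi_i-\bar\varphi_i|\le2,\qquad \overline{|\varphi_i-\bar\varphi_i|}\le2\nu_i,\qquad \overline{(\varphi_i-\bar\varphi_i)^2}\le\nu_i. \tag{5}
$$
A dominated sequence gives two martingale difference sequences.

- The *forward differences* $\varphi_i(h'_i)-\bar\varphi_i$ are centered given $(\boldsymbol h,h'_{<i})$, as $i$ increases.
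- The *backward differences* $\varphi_i(h_i)-\bar\varphi_i$ are centered given $(\boldsymbol h',h_{>i})$, as $i$ decreases.

In both filtrations, $\nu_i$ is predictable.

### B. Preliminary: Lemmas 2–6

A forward martingale could make a large excursion and then be frozen by a long period without trades. The next lemma limits this possibility.

**Lemma 2 (Traded volume).** *Let $V=\sum_{i=u}^{t-1}\nu_i$ and $Q=\mathbb EV$. If $Q\ge k$, then $\mathbb P(V\le Q/2)\le C_0k/Q$.*

*Proof.* Put $Y_i(\boldsymbol y)=\sum_{l=u}^{i-1}|A_l(\boldsymbol y)|$. By Lemma 1(a), $Y_i(\boldsymbol y^i[y])$ and $\frac12Y_{i+1}(\boldsymbol y^i[y])$ are dominated functions of $y$. Also, $Y_{i+1}-Y_i$ equals $|f_i(y)|$ on the path $\boldsymbol y^i[y]$.

As in (4), $Y_{i+1}(\boldsymbol y^{i+1})-Y_i(\boldsymbol y^i)$ is therefore $\nu_i$, plus twice a forward difference, minus a backward difference. Summing over $i$ shows that $V-Y_t(\boldsymbol y^t)$ is the sum of two centered variables with variances at most $4Q$ and $Q$.

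The path $\boldsymbol y^t$ has independent entries. Condition on those outside $[u,t)$. By Lemma 1(a) and Efron–Stein, the expected conditional variance of $Y_t$ is at most
$$
4\sum_{j=u}^{t-1}\mathbb EA_j^2\le4Q.
$$
By Lemma 1(b), its conditional mean lies in an interval of length $2k$. Hence $\operatorname{Var}Y_t\le4Q+k^2$, and $\operatorname{Var}V\le C_0(Q+k^2)\le C_0kQ$. Chebyshev's inequality completes the proof. ∎

Fix $\eta\in(0,\frac12]$ with $\eta^2k\ge m$. Put $\kappa=\eta/3$ and $\omega=\kappa/100$. For a sequence $D$, define
$$
\mathcal M_t(D)=\max_{0\le u\le t}\sum_{i=u}^{t-1}(D_i-\kappa\nu_i).
$$

**Lemma 3 (Errors from the records).** *If $D$ consists of forward differences, or of backward differences, then for $z>0$,*
$$
\mathbb P(\mathcal M_t(D)\ge z)\le C_0\eta^2k\,e^{-c\eta z}.
$$

*Proof.* Let $J_i=D_i-\kappa\nu_i$, and let $\mathbb E_i$ denote the conditional expectation before step $i$ of the relevant filtration. By (5) and $e^x\le1+x+x^2$ on $[-1,1]$,
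$$
\mathbb E_ie^{\omega J_i}\le1,\qquad \mathbb E_i\cosh(\omega J_i)-1\le2\omega^2\nu_i. \tag{6}
$$
For backward differences, Ville's inequality gives the bound $e^{-\omega z}$.

Now consider forward differences. Let $Q(u)=\sum_{i=u}^{t-1}\mathbb E\nu_i$. For $L\ge k$, let $u(L)$ be the least $u$ with $Q(u)\le2L$. If $u(L)>0$, then $Q(u(L))>2L-1\ge L$.

*Short windows.* Start from $W_{u(L)}=0$ and set $W_{i+1}=[W_i+J_i]^+$. Then $W_t$ is the maximum in $\mathcal M_t$ restricted to $u\ge u(L)$.

Put $x_i=\mathbb E_i\cosh(\omega J_i)-1\ge0$. By (6), $\mathbb E_i\sinh(\omega J_i)\le-x_i$. The addition formula gives
$$
\mathbb E_i\cosh(\omega W_{i+1})\le\cosh(\omega W_i)+x_ie^{-\omega W_i}\le\cosh(\omega W_i)+2\omega^2\nu_i.
$$
Hence $\mathbb P(W_t\ge z)\le2(1+4\omega^2L)e^{-\omega z}$.

*Long windows.* Put $L_j=2^jL$. Every $u<u(L)$ satisfies $u(L_{j+1})\le u<u(L_j)$ for some $j\ge0$. Fix a $j$ for which this range is nonempty.

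By Lemma 2, outside an event of probability $C_0k/L_j$, all these $u$ have $\sum_{i=u}^{t-1}\nu_i\ge L_j/2$. The martingale started at $u(L_{j+1})$ has variance at most $4L_j$. By Kolmogorov's inequality, outside an event of probability $64/(\kappa^2L_j)\le C_0k/L_j$, all its partial sums are smaller than $\kappa L_j/4$ in absolute value. Outside both events, $\sum_{i=u}^{t-1}J_i\le0$ throughout the range.

Summing over $j$, a long window has a positive sum with probability at most $C_0k/L$. Choose $L=ke^{\omega z/2}$ and add the two bounds. ∎

**Lemma 4 (Errors from Markov renewables).** *Let $\boldsymbol g$ have memory $m$. Let $\varphi_i$ and $\nu_i\in[0,1]$ be deterministic and satisfy (5). For $D_i=\varphi_i(g_i)-\bar\varphi_i$,*
$$
\mathbb P(\mathcal M_t(D)\ge z\mid g_t)\le5e^{-\omega z/(2m)}.
$$

*Proof.* Fix one residue class modulo $m$, and list its times below $t$ as $t_1>\dots>t_n$. The reversed process is Markov. By (1), its kernel from $t_l$ to $t_{l+1}$ is $\frac12F_{t_{l+1}}+\frac12\mathsf K_l$, where the kernel $\mathsf K_l$ carries $F_{t_l}$ to $F_{t_{l+1}}$.

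Regard $Y_l=\exp(\omega(D_{t_l}-\kappa\nu_{t_l}))$ as a function of $g_{t_l}$. Define
$$
\psi_n=1,\qquad \psi_l=\tfrac12+\tfrac12\mathsf K_l(Y_{l+1}\psi_{l+1}).
$$
Since $|Y_l-1|\le6\omega$, downward induction gives $|\psi_l-1|\le12\omega$. By (5),
$$
\begin{aligned}
\mathbb E[(Y_l-1)\psi_l]&\le\mathbb E[Y_l-1]+12\omega\,\mathbb E|Y_l-1|\\
&\le(-\omega\kappa+2\omega^2+72\omega^2)\nu_{t_l}\le0.
\end{aligned}
$$
Also $\mathbb E\psi_l=\frac12+\frac12\mathbb E[Y_{l+1}\psi_{l+1}]$. A second induction gives $\mathbb E[Y_l\psi_l]\le1$, and therefore
$$
\mathbb E[Y_{l+1}\psi_{l+1}\mid g_{t_l}]\le\psi_l(g_{t_l}).
$$
Thus $Y_1\cdots Y_l\psi_l$ is a supermartingale, also conditionally on $g_t$. Its first value is at most $2$, and $\psi_l\ge\frac12$.

Let $M\ge0$ be the largest partial sum of $D_{t_l}-\kappa\nu_{t_l}$ within the class, including the empty sum. Ville's inequality gives $\mathbb P(M\ge z\mid g_t)\le4e^{-\omega z}$. Hence $\mathbb E[e^{\omega M/2}\mid g_t]\le5$.

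Finally, $\mathcal M_t(D)$ is at most the sum of the $m$ class maxima. Convexity of the exponential gives $\mathbb E[e^{\omega\mathcal M_t(D)/(2m)}\mid g_t]\le5$, which proves the claim. ∎

**Lemma 5 (Tracking error).** *Define*
$$
M_t^\pm(\eta)=\max_{0\le u\le t}\sum_{i=u}^{t-1}\Big(\pm(1-\eta)(a_i-b_{i+1}+b_i)-\eta|a_i|\Big).
$$
*In setting (I) or (M), for $\eta\in(0,\frac12]$ with $\eta^2k\ge m$ and all real $z$,*
$$
\mathbb P(M_t^\pm(\eta)\ge z\mid g_t)\le C_0\frac{\eta^2k}{m}\,e^{-c\eta z/m}. \tag{7}
$$

*Proof.* The function $\varphi_i=\pm(1-\eta)f_i-\eta|f_i|$ is dominated. By (4), the $i$th summand equals $D_i^1+D_i^2+D_i^3-\eta\nu_i$, where
$$
\begin{aligned}
D^1_i&=\varphi_i(g_i)-\bar\varphi_i,\\
D_i^2&=\mp(1-\eta)(q_i(h'_i)-\bar q_i),\\
D_i^3&=\pm(1-\eta)(p_i(h_i)-\bar p_i).
\end{aligned}
$$
Hence $M_t^\pm(\eta)\le\sum_{j=1}^3\mathcal M_t(D^j)$.

The sequence $D^2$ is forward and $D^3$ is backward. In both settings, their maxima are independent of $g_t$, so Lemma 3 applies. In setting (I), $D^1$ is also forward and its maximum is independent of $g_t$. In setting (M), condition on both records and apply Lemma 4 to $D^1$.

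For $z\le m/\eta$, (7) is trivial once $C_0$ is large. For $z>m/\eta$, we have $me^{-c\eta z/2}\le me^{-cm/2}\le C_0$, so the bound of Lemma 3 also has the form (7). ∎

Define the *fluid bound*
$$
\Phi=\sup\Big\{\sum_t\mathbb ER_t(\chi_t(g_t),g_t):\ \chi_t(\cdot)\in\mathcal A,\ \Big|\sum_{i<t}\mathbb E\chi_i(g_i)\Big|\le \tfrac k2\ \text{ for all }t\le T\Big\}.
$$
It is nonnegative and depends only on the marginals. Taking $\chi_t(g_t)=\mathbb E[A_t(\boldsymbol g)\mid g_t]$ and applying Jensen's inequality shows that $G^\sharp\le\Phi$.

**Lemma 6 (Cost of derating).** *Let $a_t\in\mathcal A$ and $b_t\in[0,B]$ be random sequences satisfying (7), with*
$$
b_0=B/2,\qquad |b_{t+1}-b_t|\le3,\qquad \mathbb Ea_t=\mathbb E(b_{t+1}-b_t).
$$
*Then steps 2 and 3 of SCO are feasible on every realization, and*
$$
\mathbb E\sum_tR_t(\delta_t,g_t)\ge\mathbb E\sum_tR_t(a_t,g_t)-C_0\varepsilon\Phi .
$$

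*Proof. Feasibility.* We have $\eta_N=\frac12$ and $w_N=\sqrt{2\varepsilon}\,\varepsilon k/2\ge1/\sqrt{2\varepsilon}\ge1$. If $\theta_t>0$, then (2) fails for $n=N$. The room $\ell$ is then at least $1\ge|a_t|$.

*Amount of derating.* Put
$$
\begin{aligned}
Z^+_{n,t}&=(1-\eta_n)(B-b_t)+w_n-(B-s_t),\\
Z^-_{n,t}&=(1-\eta_n)b_t+w_n-s_t.
\end{aligned}
$$
Condition (2) says that $Z^+_{n,t}>0$ for a charging target, or $Z^-_{n,t}>0$ for a discharging target. Directly from the definitions,
$$
Z^\pm_{n,0}\le0,\qquad Z^-_{0,t}=-Z^+_{0,t},\qquad Z^\pm_{n+1,t}\le Z^\pm_{n,t}-w_n/2. \tag{8}
$$
Suppose $Z^+_{n,i}>0$. A charging target is then reduced by at least the fraction $2\eta_n$. By (8), a discharging target is accepted in full. In both cases,
$$
\delta_i\le(1-\eta_n)a_i-\eta_n|a_i|.
$$
The increment of $Z_n^+$ is therefore at most the $i$th summand in $M^+_t(\eta_n)$. Every increment of $Z_n^+$ is also at most $4$. Going back to its last nonpositive value, and arguing symmetrically for $Z_n^-$, gives
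$$
Z^\pm_{n,t}\le4+M_t^\pm(\eta_n). \tag{9}
$$
Now $\eta_n^2k/m\le16^{n+1}$ and $\eta_nw_n\ge2^nm/2$. By (7)–(9),
$$
\mathbb P(Z^\pm_{n+1,t}>0\mid g_t)\le C_016^ne^{-c2^n}.
$$
Summing over the levels,
$$
\mathbb E[1-\theta_t\mid g_t]\le2\varepsilon+C_0\varepsilon\sum_{n\ge0}64^ne^{-c2^n}\le C_0\varepsilon. \tag{10}
$$

*Cumulative rejected energy.* We have $b_t-s_t=\varepsilon(b_t-B/2)-Z^+_{0,t}$. Integrating (7) at $\eta=\varepsilon$, and using (8) and (9), gives $\mathbb E|Z^+_{0,t}|\le C_0m/\varepsilon\le C_0\varepsilon k$. Hence
$$
\Big|\mathbb E\sum_{i<t}(1-\theta_i)a_i\Big|=|\mathbb E(b_t-s_t)|\le C_0\varepsilon k. \tag{11}
$$

*Value of the rejected energy.* Choose $\vartheta=C_0\varepsilon$ so that the bounds in (10) and (11) are at most $\vartheta$ and $\vartheta k/2$, respectively. Define
$$
\chi_t(g_t)=\vartheta^{-1}\mathbb E[(1-\theta_t)a_t\mid g_t].
$$
The weights $(1-\theta_t)/\vartheta$ have conditional mass at most one. Place the remaining mass at the action $0$, whose reward is zero. Then $\chi_t\in\mathcal A$, and Jensen's inequality gives
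$$
\mathbb E[(1-\theta_t)R_t(a_t,g_t)\mid g_t]\le\vartheta R_t(\chi_t(g_t),g_t).
$$
By (11), $\chi$ is feasible for $\Phi$. Therefore $\mathbb E\sum_t(1-\theta_t)R_t(a_t,g_t)\le\vartheta\Phi$. Concavity gives $R_t(\theta_ta_t,g_t)\ge\theta_tR_t(a_t,g_t)$, and the lemma follows. ∎

### C. Proof of Theorem 1

Let $G^{\rm ind}$ be the clairvoyant gain under the product law $\prod_tF_t$. Both $\boldsymbol y^t$ and $\boldsymbol y^t[g_t]$ have this law. Hence
$$
\mathbb E\sum_tR_t(a_t,g_t)=G^{\rm ind},\qquad \mathbb Ea_t=\mathbb E(b_{t+1}-b_t).
$$
Lemma 1(a) gives $|b_{t+1}-b_t|\le3$. Lemmas 5 and 6 then yield
$$
G\ge G^{\rm ind}-C_0\varepsilon\Phi. \tag{12}
$$

To compare $G^{\rm ind}$ with $\Phi$, take any $\chi$ feasible for $\Phi$. Draw the renewables from the product law, and use the targets and reference
$$
a_t=\chi_t(g_t),\qquad b_t=B/2+\sum_{i<t}\mathbb E\chi_i(g_i).
$$
The proof of Lemma 5 applies with $f_i=\chi_i$ and $D^2=D^3=0$, so Lemma 4 gives (7). Lemma 6 produces a feasible schedule whose gain is at least the value of $\chi$ less $C_0\varepsilon\Phi$. The clairvoyant does at least as well. Taking the supremum over $\chi$,
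$$
G^{\rm ind}\ge(1-C_0\varepsilon)\Phi. \tag{13}
$$

Since $\varepsilon<4\sqrt{m/k}$, (12) and (13) give $G\ge(1-C\sqrt{m/k})\Phi$ for an absolute $C\ge2$. When $k\ge C^2m$, the factor is nonnegative, and $\Phi\ge G^\sharp$ completes the proof. ∎

### D. Proof of Corollary 1

(a) If $k\ge4C^2m$, apply Theorem 1. Otherwise, replace $\mathcal A$ by $\sigma\mathcal A$ with $\sigma=k/(4C^2m)$, so the duration becomes $4C^2m$. Scaling a clairvoyant schedule by $\sigma$ about $B/2$ keeps it feasible. By concavity, it retains at least the fraction $\sigma$ of its gain. Theorem 1 now gives $G\ge\sigma G^\sharp/2$.

(b) Follow a feasible schedule from a different initial SoC, clipping at $0$ and $B$. The distance between the two trajectories decreases by exactly the amount clipped. The total clipped energy is thus at most the initial distance, and each unit costs at most $\Lambda$. Apply this once to the policy and once to the clairvoyant. The total loss is at most $2\Lambda|s_0-B/2|\le\Lambda B$. ∎

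### E. Proof of Theorem 2

Both constructions use one device and a lossless battery with $\mathcal A=[-1,1]$.

(a) Set $\pi_t^-=\gamma=1$, $\pi_t^+=3$ and $\overline d=2$. In the first $k$ intervals, let $U_t(d)=2d$ and $g_t=1$. Then $R_t=-\delta$.

These are followed by $n=\lfloor k/m\rfloor$ blocks of $m$ intervals, with $U_t(d)=3d$. Generation is constant on each block and equals $1$ or $2$ by independent fair coins. This process is Markov with memory $m$. Here $R_t=-2\delta$ when $g_t=1$, and $R_t=-2[\delta]^+$ when $g_t=2$.

Let $Y\le k$ count the second-phase intervals with $g_t=1$, and let $s$ be the SoC after the first phase. The total reward is at most
$$
-(s-k/2)+2\min\{s,Y\}=k/2+Y-|s-Y|.
$$
The clairvoyant attains $k/2+Y$, so $G^\sharp\le k$.

For a causal policy, $s$ is independent of $Y$. If $\tilde Y$ is an independent copy, then $\mathbb E|s-Y|\ge\frac12\mathbb E|Y-\tilde Y|$. The difference $Y-\tilde Y$ is $m/2$ times a sum of $2n$ fair signs. By Hölder's inequality and its second and fourth moments, that sum has mean absolute value at least $\sqrt{2n/3}$. Since $2n\ge k/m$,
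$$
G^\sharp-G\ge\frac m4\sqrt{\frac{k}{3m}}\ge\frac{\sqrt{mk}}7\ge\frac17\sqrt{\frac mk}\,G^\sharp .
$$

(b) Fix $n\ge2$. Set $\pi_t^-=0$, $\gamma=n+1$ and $\pi_t^+=2n+2$. Choose a continuously differentiable concave utility whose derivative equals $\gamma+j$ on an interval $[d_j-1,d_j+1]\subset[0,\overline d]$, for every integer $|j|\le n$. When $g_t=d_j$, we have $R_t=-j\delta$.

Let $j_1,\dots,j_n$ be a simple random walk started from $0$, and put $j_{n+1}=0$. Use generation $d_{j_i}$ throughout block $i$, which has $k$ intervals. If $\sigma_i$ is the SoC minus $k/2$ after block $i$, summation by parts gives the total reward
$$
\sum_{i=1}^n\sigma_i(j_{i+1}-j_i).
$$
The clairvoyant earns at least $(n-1)k/2$ on every path. For a causal policy, the first $n-1$ terms have mean zero, and the last has mean at most $k\sqrt n/2$. Some deterministic path therefore has ratio at most $\sqrt n/(n-1)$. This is below $\zeta$ for large $n$. ∎

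### F. Proof of Proposition 1

Let $V_t^-(s)$ be the best reward on $h'_{<t}$ among schedules ending at $s$. Let $V_t^+(s)$ be the best reward on $h_{\ge t}$ starting from $s$. Both are concave and piecewise quadratic on their domains.

Each Bellman step is a sup-convolution followed by restriction to $[0,B]$. Maximizer sets add under sup-convolution and are clipped under restriction. Induction therefore identifies (3) with
$$
\alpha_t(\lambda)=\arg\max_s\{V_t^-(s)+\lambda s\},\qquad \beta_t(\lambda)=\arg\max_s\{V_t^+(s)-\lambda s\}.
$$
On $\boldsymbol y^t[y]$, the optimal pairs $(s_t,s_{t+1})$ maximize $V_t^-(s)+R_t(\delta,y)+V_{t+1}^+(s')$ subject to $s+\delta=s'$. This feasible, concave, piecewise-quadratic problem has a Lagrange multiplier, and the multipliers are exactly the $\lambda$ in the statement. The optimal pairs are those with $s\in\alpha$, $s'\in\beta$ and $s'-s\in v$. The stated formulas give the largest such pair. Taking $y=g_t$ gives $a_t$, and taking $y=h_t$ gives $b_t$.

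Each $v_t(\cdot,y)$ is a monotone polygonal curve with $O(K)$ breakpoints, obtained by sorting. Store each curve in a balanced search tree keyed by $\lambda$, with subtree sums of its jumps and its slope and intercept changes. An evaluation, insertion or deletion then costs $O(\log(2KT))$.

An update in (3) inserts $O(K)$ breakpoints. Clipping deletes breakpoints at the two ends and inserts at most two. Each breakpoint is deleted at most once, so a full pass costs $O(KT\log(2KT))$. Run the backward pass in advance, log its changes, and undo them as time advances.

A multiplier is found by binary search over the breakpoints of three curves, in $O(\log^2(2KT))$ operations. Derating takes $O(\log k)$ operations, and consumption takes $O(K\log(2K))$. Summing over the intervals proves the bound. ∎
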